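# The cost of eliminating queues for identical commuters in networks with multiple destinations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sakai, Satsukawa and Akamatsu proved that the system optimal departure pattern of identical commuters has no queues in a tree with one destination, under a condition on the capacities. This study determines how much of that theorem survives when there are several destinations. Capacities are constant, and all commuters have the same preferred arrival time and the same unit costs $\beta\le\alpha\le\gamma$ of earliness, travel time and lateness. First, for all such costs, we exhibit a corridor in which no queue-free pattern is optimal. Next, we prove that forbidding queues raises the optimal total cost, free-flow cost included, by a factor of at most $1+O(\sqrt{\beta/\alpha})$ in every network. Directed trees attain this order. Over all networks, the worst factor is $1+(\kappa+o(1))\sqrt{\beta/\alpha}$ as $\beta/\alpha\to0$, where $\kappa=1.2426\ldots$ is explicit. Finally, if all free-flow times are zero, the worst factor is $1+\Theta((\beta/\alpha)^{2/3})$, both over trees and over all networks.

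**Keywords:** *departure time pattern, bottleneck model, dynamic system optimal assignment, multiple destinations, worst-case bound*

## 1. Introduction

At a single bottleneck, a planner can remove the queue without changing anybody's arrival time (Vickrey, 1969). Network studies therefore often define the dynamic system optimal (DSO) state as the best queue-free state, which solves a linear programming (LP) problem (Akamatsu and Wada, 2017; Fu et al., 2022; Sakai et al., 2024). Sakai et al. (2022) justified this definition for identical commuters in a many-to-one tree, under a condition on the capacities, and asked how generally it is justified. Frascaria and Olver (2022) showed that waiting is unnecessary in any network with one origin-destination pair.

With several origin-destination pairs, the closest results concern flows over time. Storage at intermediate nodes can shorten the time horizon of a multi-commodity flow by a factor of at most 2 (Fleischer and Skutella, 2007), and this is tight (Groß and Skutella, 2015). In that model, flow may stop anywhere and only the last arrival matters. A commuter, by contrast, waits only behind an actual queue and pays for the time spent there. Graf et al. (2025) showed that tolls may fail to implement the optimum in a point queue network with several origin-destination pairs, but their departure times are fixed. We know of no earlier bound on the cost of forbidding queues under departure time choice with several destinations.

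This paper keeps the commuters identical and drops the single destination. The non-existence theorem then fails, already in a corridor. It is replaced by an approximate theorem whose error does not depend on the network or the demand. Suppose that the unit costs of earliness, travel time and lateness satisfy $\beta\le\alpha\le\gamma$. We prove that the worst relative error has order $(\beta/\alpha)^{1/2}$, and order $(\beta/\alpha)^{2/3}$ when free-flow times vanish. Trees attain both orders. For the first, we also find the exact leading constant over all networks as $\beta/\alpha\to0$.

The upper bounds build on two known ideas: averaging a flow over time to remove storage (Fleischer and Skutella, 2007), and stretching a schedule by a random factor (Schulz and Skutella, 1997; Im et al., 2019). We combine a slight stretch, which frees a small share of every bottleneck, with a large stretch, which uses only that share.

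Sections 2 and 3 set up the model and the two optimization problems. Section 4 states and proves the results, and Section 5 lists what remains open.

## 2. Model settings

Consider a finite directed network. Each link $i$ has a nonnegative free-flow time and ends in a bottleneck of constant capacity $\mu_i>0$. Queues are first-in-first-out point queues. We call the network a *tree* if its underlying undirected graph is a tree. No relation among the capacities is assumed.

Commuters form a continuum, divided into finitely many groups. Group $k$ has mass $Q_k>0$ and follows a given simple directed path $\mathcal P_k$ with total free-flow time $d_k$. For $i\in\mathcal P_k$, let $d_{k,i}\in[0,d_k]$ be the free-flow time from bottleneck $i$ to the destination. Route choice is treated in Corollary 1.

Commuters may depart at any time in $\mathbb R$, and all prefer to arrive at time $0$. We call $-t$ the *earliness* of time $t$. A commuter of group $k$ who arrives at time $t$ after a total queueing delay $w$ pays

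$$
c(t)+\alpha(d_k+w),\qquad c(t)=\begin{cases}-\beta t& t\le0,\\ \gamma t& t>0.\end{cases}\tag{1}
$$

We assume the usual ordering $0<\beta\le\alpha\le\gamma$ and put $\varepsilon=\beta/\alpha$. The value $\gamma=\infty$, which forbids lateness, is allowed. We write $z^+=\max\{z,0\}$.

## 3. Dynamic system optimal assignment problem

### 3.1. Physical conditions

A *state* consists of departure times with bounded flow rates, together with the resulting queues. Let $\sigma_i$ be the time at which a commuter leaves bottleneck $i$. In every state,

$$
t-d_{k,i}-w\le\sigma_i\le t-d_{k,i},\tag{2}
$$

$$
\text{the commuters with }\sigma_i\in I\text{ have mass at most }\mu_i|I|\text{ for every interval }I.\tag{3}
$$

### 3.2. Formulation with and without queues

Problem [DSO] minimizes the sum of the costs (1) over all states. As in the formulation of Sakai et al. (2022), this objective includes the free-flow cost. We denote its infimum by $Z^{\mathrm S}$.

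Let $q_k(t)$ be the rate at which group $k$ reaches its destination. Restricting [DSO] to queue-free states gives

$$
\begin{aligned}
\text{[DSO-LP]}\qquad Z^{\mathrm{LP}}=\inf_{q\ge0}\ &\sum_k\int\bigl(c(t)+\alpha d_k\bigr)q_k(t)\,dt\\
\text{s.t. }&\sum_{k:\,i\in\mathcal P_k}q_k(t+d_{k,i})\le\mu_i\quad\forall i,t,\qquad \int q_k(t)\,dt=Q_k\quad\forall k.
\end{aligned}
$$

For given $(\alpha,\beta,\gamma)$, let $R$ be the supremum of $Z^{\mathrm{LP}}/Z^{\mathrm S}$ over all networks and demands. Let $R_{\rm tree}$ be the supremum over trees. A superscript $0$ restricts either supremum to networks whose free-flow times are all zero.

## 4. Queues can lower the total cost, but only by a bounded factor

### 4.1. Main theorems

We begin with the failure of the exact theorem.

**Proposition 4.1** (*Queues in a corridor*). For every integer $s>\alpha/\beta$, there is a corridor with $s+1$ links, several destinations and zero free-flow times in which $Z^{\mathrm S}<Z^{\mathrm{LP}}$.

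Thus three links suffice whenever $\beta>\alpha/2$.

To state how large the gap can be, let $b=1.5936\ldots$ be the positive root of $b=2(1-e^{-b})$, and put

$$
\kappa=\frac{\sqrt{e^b-1}}{b}=1.2426\ldots
$$

Below, $C_1$ and $C_2$ are positive absolute constants.

**Theorem 4.1** (*Square-root law*). For all $\beta\le\alpha\le\gamma$,

$$
1+C_1\sqrt\varepsilon\le R_{\rm tree}\le R\le1+C_2\sqrt\varepsilon .
$$

Moreover, as $\varepsilon\to0$, uniformly in $\gamma\ge\alpha$,

$$
R=1+(\kappa+o(1))\sqrt\varepsilon,\qquad R_{\rm tree}\ge1+(1-o(1))\sqrt\varepsilon .
$$

**Theorem 4.2** (*Two-thirds law*). For all $\beta\le\alpha\le\gamma$,

$$
1+C_1\varepsilon^{2/3}\le R^0_{\rm tree}\le R^0\le1+C_2\varepsilon^{2/3}.
$$

In a many-to-one tree, free-flow times only shift the clocks and add a constant to the cost. The two theorems show that, with several destinations, they change the order of the gap. The networks that attain the lower bounds grow with $\alpha/\beta$.

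**Corollary 1** (*Route choice and holding*). Both theorems remain true if the planner also chooses routes among simple paths in both problems. They also remain true if the planner in [DSO] may hold and reorder vehicles, with holding time charged at rate $\alpha$.

The corollary follows from the proofs. The upper bounds keep every commuter's route and use only (2) and (3). The lower bounds use ordinary point queues, in networks where each group has only one available path.

### 4.2. Proof of the upper bounds

The following lemma takes the place of the queue-removal lemma of Sakai et al. (2022). Its guarantee holds for each group separately.

**Lemma 4.1.** Let $0<\lambda_-\le1<\lambda_+$ with $\lambda_-\lambda_+>1$, and let $\zeta>0$. Put

$$
\Delta=\lambda_+-\lambda_-,\qquad \eta=1-(\lambda_-\lambda_+)^{-1/2},\qquad \Phi=\kappa^2(1+\zeta)/\eta .
$$

For every state of finite cost, there is a queue-free state in which the total cost of each group is multiplied by at most

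$$
\max\left\{\frac{\lambda_-+\lambda_+}{2},\ \ 1+\varepsilon\Bigl(\Phi+\frac32\Bigr),\ \ \frac{\varepsilon\Phi\lambda_+}{\Delta},\ \ \frac{\varepsilon\Phi}{\zeta}\right\}.\tag{4}
$$

The second entry can be omitted if all free-flow times are zero.

*Proof.* Consider a commuter of group $k$ with arrival time $t$ and queueing delay $w$. Write

$$
d=d_k,\quad x=(-t)^+,\quad \ell=t^+,\quad M=x+w+d,\quad H=M+\ell/\zeta .
$$

We have $H>0$ outside a null set of commuters. We spread this commuter over new arrival times $-X$, using a near part and a far part.

The *near part* has density $1/(\Delta M)$ on the interval

$$
\lambda_-(x+w)<X<\lambda_+x,
$$

which may be empty. Its mass $\pi$ is at most $1$ and satisfies $\pi M\ge x-\lambda_-w/\Delta$. Hence

$$
(1-\pi)M\le d+\lambda_+w/\Delta.\tag{5}
$$

The *far part* has density $(1-\pi)/(b(X+d))$ on the interval

$$
X_0\le X\le e^b(X_0+d)-d,\qquad X_0=\frac{(1+\zeta)H}{b\eta}.
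$$

Its mass is $1-\pi$, so the demand constraints hold.

We next check the capacity of link $i$ at earliness $u>0$. Without queues, the commuter passes this bottleneck at earliness $u=X+d_{k,i}$.

If the near part is nonempty, then $t=-x$. By (2), the old earliness $\theta=-\sigma_i$ satisfies

$$
x+d_{k,i}\le\theta\le x+w+d_{k,i}\le M.
$$

Since $\lambda_-\le1\le\lambda_+$, the near part contributes at $u$ only if $\lambda_-\theta\le u\le\lambda_+\theta$. Its density is at most $1/(\Delta\theta)$. By (3), all near parts together contribute at most

$$
\mu_i\int_{u/\lambda_+}^{u/\lambda_-}\frac{d\theta}{\Delta\theta}=\mu_i\frac{\ln(\lambda_+/\lambda_-)}{\Delta}\le\mu_i(1-\eta).
$$

The last step holds because the logarithmic mean is at least the geometric mean.

The far part has density at most $1/(bu)$, since $u\le X+d$. It contributes only if $u\ge X_0$, that is, $H\le b\eta u/(1+\zeta)$. By (2), $\sigma_i\in[-H,\zeta H]$. The old passing times of all contributing commuters therefore lie in one interval of length $b\eta u$. By (3), all far parts together contribute at most $\mu_i\eta$. The new pattern is thus feasible for [DSO-LP].

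It remains to bound the cost. The mean of $X$ within the far part is

$$
\frac{e^b-1}{b}(X_0+d)-d\le\Phi H+\frac32d,
$$

because $(e^b-1)/b<5/2$. The integral of $X$ over the near part is at most $(\lambda_-+\lambda_+)x/2$, because $M\ge x$. Using (5), the overall mean of $X$ is at most

$$
\frac{\lambda_-+\lambda_+}{2}\,x+\Bigl(\Phi+\frac32\Bigr)d+\frac{\Phi\lambda_+}{\Delta}\,w+\frac{\Phi}{\zeta}\,\ell .
$$

The new cost is $\beta$ times this mean, plus $\alpha d$. The old cost is at least $\beta x+\alpha d+\alpha w+\alpha\ell$. Comparing the four coefficients gives (4). ∎

For Theorem 4.1, take $\lambda_-=1$, $\lambda_+=1+2\kappa\sqrt\varepsilon$ and $\zeta=\varepsilon^{1/4}$. As $\varepsilon\to0$, we have $\eta\sim\kappa\sqrt\varepsilon$ and $\Phi\sim\kappa/\sqrt\varepsilon$. The first two entries of (4) are $1+(\kappa+o(1))\sqrt\varepsilon$. The third tends to $1/2$ and the fourth to $0$. All four are continuous in $\varepsilon\in(0,1]$, so both upper bounds follow.

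For Theorem 4.2, suppose that $\varepsilon\le1/20$. Take $\lambda=(20\varepsilon)^{1/3}\le1$, $\lambda_\pm=1\pm\lambda+\lambda^2$ and $\zeta=1$. Then $\lambda_-\lambda_+\ge1+\lambda^2$, so $\eta\ge\lambda^2/4$ and $\Phi\le13/\lambda^2$. The third and fourth entries of (4) are at most $20\varepsilon/\lambda^3=1$. Hence

$$
R^0\le1+(20\varepsilon)^{2/3}.
$$

For $\varepsilon>1/20$, we use $R^0\le R$ and enlarge $C_2$.

### 4.3. Tools for the lower bounds

From now on we normalize $\beta=1$, so that $\alpha=1/\varepsilon$. The set $\{t:c(t)\le u\}$ has length $\nu u$, where

$$
1\le\nu=1+1/\gamma\le1+1/\alpha .
$$

We bound $Z^{\mathrm{LP}}$ by weak duality. Suppose that integrable tolls $p_i(t)\ge0$ and numbers $\rho_k$ satisfy

$$
c(t)+\sum_{i\in\mathcal P_k}p_i(t-d_{k,i})\ge\rho_k\quad\text{for all }k\text{ and almost all }t.\tag{6}
$$

Multiplying by $q_k(t)$, integrating, and using the capacity constraints gives

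$$
Z^{\mathrm{LP}}\ge\sum_kQ_k(\rho_k+\alpha d_k)-\sum_i\mu_i\int p_i(t)\,dt.\tag{7}
$$

The cost of a queue-free pattern equals the right-hand side under *complementary slackness*. This means that (6) is tight at the times used, and each link is saturated whenever its toll is positive. We abbreviate $c(t)$ to $c$ when describing flows and tolls.

*Proof of Proposition 4.1.* Give links $1,\dots,s$ capacity 2 and the last link capacity 1. Each of the first $s$ links is the whole route of a local group of mass $\nu$. A through group of mass $\nu s$ uses the entire corridor.

Send each local group at rate 1 while $c\le1$, and the through group at rate 1 while $c\le s$. Put the toll $(1-c)^+$ on each of the first $s$ links, and $(s-c)^+-s(1-c)^+\ge0$ on the last. Condition (6) and complementary slackness hold, with $\rho=1$ for the local groups and $\rho=s$ for the through group. This pattern therefore solves [DSO-LP].

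Now move the local departures in $[-1,-\frac12]$ to $[-\frac12,0]$, and the through departures in $[-\frac12,0]$ to $[-1,-\frac12]$. The total flows on the first $s$ links are unchanged. On the last link, a queue grows to $\frac12$ and vanishes at time $0$. Its total delay is $\frac14$, and the outflow is unchanged. Each local group saves $\frac14$, so the total cost falls by $(s-\alpha)/4>0$. ∎

The larger constructions use three components. All their links have capacity 1 and zero free-flow time. Each of the first two components, called *gates*, has its own commuters, a queue-free reference flow, and a *main link* that other commuters may share.

**Peak gate $\mathrm{Pk}(u)$.** The main link is the whole route of a group of mass $\nu u$, which flows at rate 1 while $c\le u$. Set $\rho=u$, and put the toll $(u-c)^+$ on the link. The reference cost is $\nu u^2/2$. The main link is vacant while $c>u$.

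**Shoulder gate $\mathrm{Sh}(u,h,s)$, for an integer $s\ge2$.** A ramp of $s$ links in series leads into the main link.

- Each ramp link is the whole route of a group of mass $\nu u$. It flows at rate 1 while $c\le u$, and has $\rho=u+h$.
- A group of mass $\nu sh$ uses the ramp and the main link. It flows at rate 1 while $u<c\le u+sh$, and has $\rho=u+sh$.

Each ramp link has toll $(u+h-c)^+$. The main link has toll

$$
\bigl(u+sh-c-s(u+h-c)^+\bigr)^+=
\begin{cases}0&c\le u,\\ (s-1)(c-u)&u\le c\le u+h,\\ (u+sh-c)^+&c\ge u+h.\end{cases}\tag{8}
$$

The reference cost is $\frac\nu2\bigl((s-1)u^2+(u+sh)^2\bigr)$. The main link is vacant while $c\le u$.

Both gates satisfy (6) and complementary slackness. Hence *the groups and links of a gate contribute exactly its reference cost to (7)*.

**Delay link.** This link is the whole route of a blocking group of mass 4. It has no toll, and the blocking group has $\rho=0$. Given $x\ge0$, let that group enter at rate 4 during earliness $[x+4,x+5]$. This builds a queue of mass 3. A unit mass entering at rate 1 during earliness $[x+3,x+4]$ then waits exactly 3, and leaves during earliness $[x,x+1]$. If no further travel time follows, the schedule and queueing costs of both groups total at most

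$$
5(3\alpha+x+5).\tag{9}
$$

We call the remaining groups *test groups*. In each construction, a short wait lets a test commuter pass every gate while it is vacant. Without the wait, every arrival time is expensive.

### 4.4. Proof of the lower bounds in trees

#### Zero free-flow times

Let $\alpha\ge1$, $n=\lceil\alpha^{1/3}\rceil\le2\alpha$ and $P=\lceil100\alpha\rceil$. There are $n$ test groups of unit mass. They start on the main link of a common gate $\mathrm{Sh}(5n,5n,\lceil P/(5n)\rceil)$. Group $j\in\{1,\dots,n\}$ then follows its own branch, which consists of:

1. $P$ gates $\mathrm{Pk}(j+3)$;
2. a delay link;
3. $P$ gates $\mathrm{Sh}(j+1,10n,2)$.

Here and below, the main links are joined in series and all ramps are disjoint. The network is a tree.

Every test group satisfies (6) with $\rho=P$. For $c\le j+2$, each of its peak gates charges at least 1. For $j+2\le c\le10n$, each shoulder gate on its branch charges at least 1. For $c\ge10n$, the common gate charges at least $P-c$. If $\Gamma$ denotes the total reference cost of the gates, then (7) gives

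$$
Z^{\mathrm{LP}}\ge\Gamma+nP.
$$

Now keep all reference flows, and let group $j$ depart at rate 1 during earliness $[j+3,j+4]$. Operate its delay link with $x=j$. The groups use the common gate in disjoint intervals, and every main link is vacant when they reach it. By (9), $Z^{\mathrm S}\le\Gamma+50\alpha n$.

Since $\Gamma=O(Pn^3+P^2)=O(\alpha^2)$, we obtain

$$
\frac{Z^{\mathrm{LP}}}{Z^{\mathrm S}}\ge1+\frac{50\alpha n}{O(\alpha^2)}\ge1+C_1\alpha^{-2/3}.
$$

This completes the proof of Theorem 4.2. ∎

#### Arbitrary free-flow times

Free-flow times allow groups that share a gate at different times to all arrive near time $0$, where gates are cheap. Let $\alpha\to\infty$, and set

$$
B=\lceil\alpha^{0.3}\rceil,\qquad n=B^2,\qquad P_0=n\sqrt\alpha\sim\alpha^{1.1},\qquad T=P_0/\alpha\sim\alpha^{0.1}.
$$

A *trap* is a final section of a route, consisting of:

1. $\lceil P_0\rceil$ gates $\mathrm{Pk}(T+3)$;
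2. a link with capacity 1 and free-flow time $T$;
3. a delay link;
4. $\lceil P_0/B\rceil$ gates $\mathrm{Sh}(1,1,5B)$.

**Lemma 4.2.** A trap has the following properties.

(a) Its gates have total reference cost $O(P_0B)$.

(b) A unit mass entering at rate 1 during earliness $[T+3,T+4]$ can cross it without disturbing the gates. Its schedule and queueing costs, together with those of the blocking group, are $O(\alpha)=o(P_0)$.

(c) For a trip without queueing that arrives at a time $t\ge-4B$, the sum of $c(t)$ and the tolls of the trap is at least $P_0$.

*Proof.* The gates cost $O(P_0T^2)+O((P_0/B)B^2)$, and $T^2=o(B)$. This proves (a). Part (b) follows by operating the delay link with $x=0$.

For (c), there are three cases. If $t\ge T$, then $c(t)\ge\alpha T=P_0$. If $-2\le t\le T$, the peak gates are passed at earliness in $[0,T+2]$, and each charges at least 1. If $-4B\le t\le-2$, each shoulder gate charges at least $B$, by (8). ∎

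We now build a tree with $n$ unit test groups $(j,l)$, where $0\le j,l<B$. All links have capacity 1. The route of group $(j,l)$ has three sections:

1. a gate $\mathrm{Sh}(2n,2n,\lceil P_0/(2n)\rceil)$, shared by all groups;
2. a link with free-flow time $jB$ and then $\lceil P_0/n\rceil$ gates $\mathrm{Sh}(2B,2B,3B)$, shared by the groups with the same $j$;
3. a private link with free-flow time $l$ and then a private trap.

Every test group satisfies (6) with $\rho=P_0$. To see this, let $x=-t$.

- If $x\le4B$, Lemma 4.2(c) applies.
- If $4B\le x\le4n$, the gates of the second section are passed at earliness $x+T+l\in[4B,5n]$. Each charges at least $n$.
- If $x\ge4n$, the first gate is passed at earliness in $[x,x+2n]$. It charges at least $P_0-x$.

For the state with queues, let each group enter its trap as in Lemma 4.2(b). It passes the gates of the second section during earliness $l+[T+3,T+4]\subset[0,2B]$. It passes the first gate during earliness $jB+l+[T+3,T+4]\subset[0,2n]$. These main links are vacant at those times, and groups that share a link use disjoint intervals.

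Let $Z$ be the cost of this state. The gate costs and the free-flow costs appear both in $Z$ and in (7). Therefore

$$
Z^{\mathrm{LP}}-Z\ge n\bigl(P_0-O(\alpha)\bigr)=(1-o(1))\,n^2\sqrt\alpha .
$$

The first gate costs $(1+o(1))P_0^2/2=(1+o(1))\alpha n^2/2$. The free-flow cost is also $(1+o(1))\alpha n^2/2$. All remaining costs are $O(nP_0B)=o(\alpha n^2)$. Thus $Z=(1+o(1))\alpha n^2$, and

$$
R_{\rm tree}\ge1+(1-o(1))/\sqrt\alpha .
$$

For $\alpha$ in a bounded range, Theorem 4.2 keeps $R_{\rm tree}-1$ bounded away from zero. After decreasing $C_1$, this proves both bounds on $R_{\rm tree}$ in Theorem 4.1.

### 4.5. Proof that the constant $\kappa$ is sharp

We now let trips of many different lengths share their bottlenecks. For $z\ge1$, define

$$
G(z)=\ln z-1+1/z,\qquad g=\max_{z\ge1}G(z)/z .
$$

The derivative of $G(z)/z$ has the sign of $2-2/z-\ln z$, so the maximum is at $z=e^b$. Hence

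$$
g=e^{-b}(1-e^{-b})=\frac1{4\kappa^2}.
$$

Keep $B$, $P_0$ and $T$ as above, and put

$$
m=(g\alpha)^{-1/2}=2\kappa/\sqrt\alpha,\qquad m'=m/(1-m),\qquad K=\lceil\alpha\rceil .
$$

Let $L$ be a large integer and $N=2L$. The $o(\cdot)$ terms below refer to $\alpha\to\infty$ and are uniform in $L$, the layer and the type. A term $O_\alpha(1)$ is bounded in $L$ for each fixed $\alpha$.

**The network.** For $u=1,\dots,2L$, *layer* $u$ consists of $N$ disjoint links with capacity $1/(Nu)$ and zero free-flow time.

A *type* of test commuter has an integer weight $a_u\in[0,N]$ for each layer, and is split into $N$ equal groups. Its $j$th group uses links $j+1,\dots,j+a_u$ (mod $N$) of layer $u$. Each link of the layer thus carries the fraction $a_u/N$ of the type. Consecutive links on a route are joined by private links of ample capacity. There are two families of types.

- *Short type* $y\in\{1,\dots,L\}$ has mass $1/y^2$, weights $(2y-u)^+$ and zero free-flow time.
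- *Long type* $P$, for each integer $P\in[P_0,L]$, has mass $m/P^2$. Put $\tau=P/P_0\ge1$. The weights are $P-u$ for $B\tau\le u\le P$, and zero otherwise.

Each long group, of mass $Q$ say, ends in a private rescaled trap. Its times and tolls are multiplied by $\tau$, its capacities by $Q/\tau$, and its masses by $Q$. Its total costs are then multiplied by $Q\tau$.

We order the layer links on a long route and choose the lengths of the private links so that the free-flow time from layer $u$ to the destination is

$$
r(u)=\tau T+m'u\,G(P/u).
$$

For real $u\in[B\tau,P]$ and large $\alpha$, we have $P/u\le\alpha$. Consequently,

$$
r(u)\le P/\alpha+m'gP,\qquad r(u)=o(u),\qquad |r'(u)|\le m'(\ln\alpha+2)=o(1).\tag{10}
$$

**A state with queues.** Send short type $y$ uniformly during earliness $(y-1,y]$. Its rate on a link of layer $u$ is

$$
\frac{(2y-u)^+}{Ny^2}\le\frac1{Nu}.
$$

Different short types use disjoint intervals. They use layer $u$ only at earliness greater than $u/2-1$.

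Let each long group enter its trap as in Lemma 4.2(b). Type $P$ then passes layer $u$ uniformly during earliness

$$
m'u\,G(P/u)+\tau[T+3,T+4].
$$

This earliness is $o(u)$, and $u\ge B$. Hence long and short types never meet.

Fix a link of layer $u$ and a time. Let $P_1$ and $P_2$ be the smallest and largest long types present, and let $\tau_1=P_1/P_0$. Their intervals overlap, so

$$
m'u\bigl(G(P_2/u)-G(P_1/u)\bigr)\le\tau_1 .
$$

For $P\ge u$, the function $(P-u)/P^2$ is unimodal, has maximum $1/(4u)$, and has antiderivative $G(P/u)$. Its sum over the integers in $[P_1,P_2]$ is at most its integral plus its maximum. The total rate of the long types is therefore at most

$$
\frac m{N\tau_1}\sum_{P=P_1}^{P_2}\frac{P-u}{P^2}\le\frac m{N\tau_1}\Bigl(\frac{\tau_1}{m'u}+\frac1{4u}\Bigr)\le\frac{1-m+m/4}{Nu}\le\frac1{Nu}.
$$

Thus queues form only on the delay links.

The short types cost $\ln L+O(1)$. By (10) and Lemma 4.2, a unit mass of long type $P$ costs at most $(\alpha m'g+O(B))P$, including its share of the traps. We have $\alpha mm'g\to1$ and $mB\to0$. The total cost of this state is therefore

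$$
Z\le(2+o(1))\ln L+O_\alpha(1).\tag{11}
$$

**The cost without queues.** On each link of layer $u$, put the toll $1/K$ while $u-K<c\le u$. These tolls subtract at most

$$
\nu\sum_{u\le2L}\frac1u=\nu\ln L+O(1)
$$

in (7).

A short commuter with schedule cost $c>0$ pays $(2y-u)^+/K$ for each of the $K$ integers $u\in[c,c+K)$. Hence (6) holds with $\rho=2y-K$. The short types contribute $2\ln L-O_\alpha(1)$ to (7).

For long type $P$, we claim that (6) holds with $\rho=(1-o(1))P$. Let $x=-t$. If $x\le4B\tau$, this follows from Lemma 4.2(c). Otherwise, put $\psi(u)=u-r(u)$. Layer $u$ is passed during its tolled period exactly when $x\le\psi(u)<x+K$. Note that $K=o(P)$.

- If $x+K>\psi(P)$, then $c(t)=x\ge(1-o(1))P$.
- If $x+K\le\psi(P)$, we use $\psi(B\tau)<x$ and $\psi'=1+o(1)$. They show that $(1+o(1))K$ layers in $[B\tau,P]$ are passed during their tolled periods. Each has $u\le x+o(P)$ and charges $(P-u)/K$. The total toll is at least $P-x-o(P)$.

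This proves the claim. The terms $Q_k\rho_k$ of the long groups therefore sum to $(1-o(1))m\ln L-O_\alpha(1)$.

The gate costs and the free-flow costs again cancel between (7) and $Z$. The costs in Lemma 4.2(b) sum to $o(m)\ln L$. Hence

$$
\begin{aligned}
Z^{\mathrm{LP}}-Z&\ge\bigl(2-\nu-1+(1-o(1))m\bigr)\ln L-O_\alpha(1)\\
&=(1-o(1))\,m\ln L-O_\alpha(1),
\end{aligned}
$$

where we used $\nu-1\le1/\alpha=o(m)$. Dividing by (11) and letting $L\to\infty$ gives

$$
R\ge1+(1-o(1))\frac m2=1+(\kappa-o(1))\sqrt\varepsilon .
$$

This completes the proof of Theorem 4.1. ∎

**Removing alternative paths.** For Corollary 1, we apply a standard covering graph construction to this last network. Let $E$ be its link set, and let $J$ be a large integer. Take nodes $(v,z)$ with $z\in\{0,\dots,J\}^E$. For each link $i$ from $v$ to $v'$, include a copy from $(v,z)$ to $(v',z+\mathbf 1_i)$ whenever both nodes exist. Place a copy of each group on every copy of its route.

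Any path between the endpoints of a copied route uses one copy of each link of that route and no other link. Since the route is simple, the path is the copied route itself.

The tolls carry over. So does the state with queues, because each copied link carries a subset of the original flows and each copied delay link has its blocking group. The number of copies of every link and every group is asymptotic to $J^{|E|}$. The same lower bound on the ratio therefore follows as $J\to\infty$. ∎

## 5. Concluding remarks

The non-existence theorem of Sakai et al. (2022) does not extend to several destinations, even for identical commuters in a corridor. For $\beta\le\alpha\le\gamma$, the queue-free LP nevertheless approximates the true optimum in every network. Its worst relative error has order $\sqrt{\beta/\alpha}$, or $(\beta/\alpha)^{2/3}$ when free-flow times are zero. Restricting the network to a tree improves neither order. The same bounds describe the efficiency loss of any toll or permit scheme that implements the best queue-free state.

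Three questions remain open. On trees, we have only located the leading constant of the square-root law between $1$ and $\kappa$. We have not determined the leading constant of the two-thirds law. For corridors, we have shown that the gap is positive but have not found its order, since the tree constructions use branches and ramps.
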